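\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ux}{\underline{x}}
\newcommand{\ox}{\overline{x}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ytot}{y_{\mathrm{total}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\begin{frontmatter}

\title{Exact Finite-Time Output Tracking for Heterogeneous Populations of TCLs within a Prescribed Set-Point Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Aggregate power tracking, finite-time stability, Fokker-Planck equations, sliding mode control, thermostatically controlled loads.
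\end{keyword}

\begin{abstract}
This paper studies set-point control of a population of thermostatically controlled loads (TCLs) made of finitely many classes, each described by coupled Fokker-Planck equations with positive diffusion. For one class, Zhang, Zheng, and Zhu proved that the tracking error is finite-time input-to-state stable with respect to a term containing gradients of the state. They did not estimate this term, and they assumed that the closed-loop solution exists. We show that the term is small relative to the control amplitude whenever the amplitude is large and the output stays near its Lipschitz target. It follows that a relay feedback of sufficiently large amplitude, switched on after an open-loop period of any fixed positive length, has a unique closed-loop solution and makes the error exactly zero after a prescribed time. The required amplitude is independent of the initial distribution. These conclusions hold until the set-point reaches an end of its permitted range, and we give an explicit condition under which this never happens. The tracked output is the total power plus a correction with an arbitrary weight in $(0,1]$, so that the total power itself can be tracked to any prescribed accuracy. Exact tracking fails in general for the weight zero. Small measurement errors enter the error bound with unit gain.
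\end{abstract}

\end{frontmatter}

\section{Introduction}

Air conditioners, refrigerators, and other thermostatically controlled loads (TCLs) can shift their consumption in time. A large population of them can therefore follow a power profile requested by a grid operator. A simple way to act on the population is to broadcast one common adjustment of the thermostat set-points \cite{Callaway}. The basic control problem is to compute this adjustment from a few aggregate measurements, without identifying the thermal parameters of the loads.

The standard aggregate model is due to Malham\'e and Chong \cite{MC}. It consists of two Fokker-Planck equations, for the loads that are OFF and ON, coupled through the switching fluxes at the ends of the deadband. Bashash and Fathy \cite{BF} designed a sliding mode set-point controller for a related bilinear transport model. Other schemes act on the switching rates of the devices \cite{Tindemans,Totu}, which is a different actuator from the one considered here. Input-output linearization was applied to Fokker-Planck models in \cite{ZLZL,ZZL}, together with an analysis of well-posedness. The equations in \cite{ZLZL} are coupled in the domain. In \cite{ZZL} the switching fluxes are treated as given data, and the error estimate presupposes a bounded disturbance. Outside the TCL setting, Berger \cite{Berger} proved that funnel control is feasible for the mean of an Ornstein-Uhlenbeck process, a problem without switching boundaries.

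The closest work is that of Zhang, Zheng, and Zhu \cite{ZZZ}, in which the switching fluxes are generated by the state. They added to the total power a correction that counts the loads outside the deadband, and they found a feedback under which the error $e$ of this output obeys, after normalization,
\begin{equation}\label{eq:old}
 \dot e=-k|e|^{\gamma}\sgn(e)+\Gamma(t),\qquad k>0,\quad \gamma\in(0,1).
\end{equation}
Their main result \cite[Theorems~4.1 and~4.2]{ZZZ} is that \eqref{eq:old} holds and is finite-time input-to-state stable (FTISS, see \cite{Hong}) with respect to $\Gamma$. The same authors have also studied event-triggered tracking \cite{ZZZevent}; see further the thesis \cite{Zthesis}.

The FTISS theorem leaves three questions open. First, $\Gamma$ is not an external signal. It contains the gradients of the densities at moving absorbing boundaries, and these gradients can grow with the speed of the boundaries, which is the control. The theorem therefore does not show that the error is small, even for large $k$. Second, the existence of a global closed-loop solution is a hypothesis. Third, the theorem concerns the corrected output and not the power consumed. We know of no earlier work that settles these questions for this model.

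We answer them for populations with finitely many parameter classes, positive diffusion, bounded ambient temperature, and a Lipschitz reference between zero and the installed power. The controller starts after an open-loop period of any fixed positive length, and the statements hold while the set-point is in its permitted range. The results are as follows.
\begin{itemize}
\item If the control is bounded by a large number $U$ and the output stays within a small distance $\eps$ of its target, then $|\Gamma|\le K_*U(\eps+1/U)^{\nu}$ with $\nu>0$. The constants do not depend on the horizon or on the initial distribution (Theorem~\ref{thm:key}).
\item A relay of large enough amplitude, which measures only the output, has a unique closed-loop solution. The error obeys the FTISS estimate with the $\Gamma$-term removed, and hence vanishes after a prescribed time. Small measurement errors enter with unit gain (Theorem~\ref{thm:main}).
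\item The correction may be given any weight $\theta\in(0,1]$, where $\theta=1$ is the output of \cite{ZZZ}. The normalized total power is then tracked to within $\theta$. The theorem is false for $\theta=0$ (Remark~\ref{rem:zero}).
\item For the feedback of \cite{ZZZ} with a large gain and a target starting at the current output, solutions exist, and both $\Gamma$ and the control are bounded independently of the gain (Theorem~\ref{thm:old}).
\item Under an explicit condition on the data, the set-point never reaches the ends of its range, and tracking lasts forever (Theorem~\ref{thm:global}).
\end{itemize}

The main contribution is the estimate of $\Gamma$. The standard gradient estimate gives only $|\Gamma|=O(U)$, which does not allow the control to dominate $\Gamma$. We show that approximate tracking forces the set-point to be H\"older continuous with exponent $1/2$ down to the scale $\eps$, whatever the value of $U$. The densities are then small near their absorbing boundaries, and this improves the gradient estimate. Several ingredients are borrowed. The corrected output and the computation of its derivative come from \cite{ZZZ}. Relay feedback, equivalent control, and the removal of the reaching phase are classical \cite{Utkin,UtkinShi}. We also use the two-point maximum principle of Kruzhkov \cite{Kruzhkov,AC} and the usual barrier iteration for boundary H\"older estimates \cite{Lieberman}. The work is theoretical, and no simulations are reported.

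Section~\ref{sec:prelim} collects the tools from parabolic theory, and Section~\ref{sec:model} describes the model. Section~\ref{sec:control} contains the controller and the results, and Section~\ref{sec:conclusion} concludes. The two longer proofs are given in the appendices.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $[s]_+:=\max\{s,0\}$. The set-valued sign is $\Sgn(s):=\{\sgn(s)\}$ for $s\ne0$ and $\Sgn(0):=[-1,1]$. A function $w(x,t)$ belongs to $C^{2,1}$, respectively $W^{2,1}_4$, if $w$, $\partial_xw$, $\partial_{xx}w$, and $\partial_tw$ are continuous, respectively in $L^4$. Inputs that agree almost everywhere (a.e.) are identified. The letter $K$ denotes a constant whose value may change from line to line.

\subsection{Linear parabolic equations}

Consider on a bounded rectangle the equation
\begin{equation}\label{eq:linear}
 \partial_tw-a\partial_{xx}w=b\,\partial_xw+c\,w+q,
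\end{equation}
where $a>0$ is constant and $b,c,q$ are bounded and measurable. Besides the classical strong maximum principle, we use the following standard facts; see \cite[Chapters~II and~IV]{LSU}, \cite[Chapter~VII]{Lieberman}, and \cite[Chapter~1]{Friedman}.
\begin{enumerate}
\item[(P1)] For continuous data on the parabolic boundary, \eqref{eq:linear} has exactly one solution that is continuous on the closed rectangle and locally in $W^{2,1}_4$. The weak maximum principle holds in this class. Away from the initial time, the $W^{2,1}_4$ norm is bounded by a multiple of $\sup|w|+\sup|q|$, both in the interior and up to a lateral side on which $w$ is constant.
\item[(P2)] On a rectangle, the $W^{2,1}_4$ norm of $w$ controls H\"older norms of $w$ and $\partial_xw$.
\item[(P3)] If $w$ is continuous and the distribution $\partial_tw-a\partial_{xx}w$ is locally in $L^4$, then $w$ is locally in $W^{2,1}_4$, with the corresponding estimate. If this distribution is continuous, and H\"older continuous in $x$ locally uniformly, then $w\in C^{2,1}$.
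\end{enumerate}

\begin{lemma}\label{lem:grad}
Let $w\in W^{2,1}_4$ satisfy $|\partial_tw-a\partial_{xx}w|\le \Lambda\ell^{-1}|\partial_xw|+A$ a.e.\ in $(x_1-\ell,x_1+\ell)\times(t_1-\ell^2,t_1)$. Then
\[
 |\partial_xw(x_1,t_1)|\le K\left(\ell^{-1}\sup|w|+\ell A\right),
\]
where $K$ depends only on $\Lambda$ and on positive lower and upper bounds for $a$. The same holds if $w$ is given only on the part $x\ge x_2$ of the rectangle, where $x_2\le x_1$, and $w(x_2,\cdot)=0$.
\end{lemma}

\begin{pf*}{Proof.}
The inequality can be written as \eqref{eq:linear} with $|b|\le\Lambda/\ell$, $c=0$, and $|q|\le A$. Rescale to $\ell=1$ and apply (P1) and (P2). The second case reduces to the first by odd reflection in $x=x_2$. \done
\end{pf*}

\begin{lemma}\label{lem:barrier}
Let $a_0,B,\Delta>0$. There is a smooth function $\omega:[0,\Delta]\times(0,\infty)\to[0,1]$ with the following properties for every $a\ge a_0$.
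\begin{enumerate}
\item[(i)] We have $\omega(0,t)=0$, $0<\partial_s\omega\le1$, and $\omega(\cdot,t)\to0$ uniformly as $t\to0$. For each $\tau>0$, the infimum of $\partial_s\omega$ over $[0,\Delta]\times[\tau,\infty)$ is positive. Moreover,
\begin{equation}\label{eq:omega}
 [\partial_t\omega]_+<a\partial_{ss}\omega-(a+B)\partial_s\omega .
\end{equation}
\item[(ii)] Let $\varsigma:[0,T]\to(0,\Delta]$ be continuous. Let $w\ge0$ be continuous for $0\le s\le\varsigma(t)$, $0\le t\le T$, and suppose that $w\in C^{2,1}$ and $\partial_tw\ge a\partial_{ss}w-B|\partial_sw|$ for $0<s<\varsigma(t)$, $0<t\le T$. If $w(\varsigma(t),t)\ge S\ge0$ for all $t$, then $w\ge S\omega$.
\end{enumerate}
\end{lemma}

\begin{pf*}{Proof.}
Choose $N_0$ such that $a_0(N_0-1)>2\Delta+B$ and $N\exp(-N\Delta)\le1$ for all $N\ge N_0$. Put
\[
 N:=N_0(1+1/t),\qquad E:=\exp(Ns-2N\Delta),\qquad \omega:=E-\exp(-2N\Delta).
\]
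Then $\partial_{ss}\omega=N^2E$ and $\partial_s\omega=NE\le N^2E/N_0$. Also $\partial_t\omega\le2\Delta|\dot N|E\le2\Delta N^2E/N_0$. This gives \eqref{eq:omega}, and the rest of (i) is immediate.

In (ii) we may assume $S=1$. A negative minimum of $w-\omega$ would be attained at a point with $0<s<\varsigma(t)$ and $t>0$. There $\partial_sw=\partial_s\omega$, $\partial_{ss}w\ge\partial_{ss}\omega$, and $\partial_tw\le\partial_t\omega$, which contradicts \eqref{eq:omega}. \done
\end{pf*}

\section{Mathematical model and problem specification}\label{sec:model}

\subsection{Dynamics of a single load}

The temperature of a cooling load in the state $i\in\{0,1\}$ (OFF or ON) follows
\begin{equation}\label{eq:sde}
 \mathrm{d}x=\alpha_i(x,t)\dd t+\sigma\dd W_t,\qquad \alpha_i(x,t):=\frac{x_a(t)-x-iRP}{RC}.
\end{equation}
Here $R,C,P>0$ are the thermal resistance, capacitance, and power, $W_t$ is a Wiener process, and $\sigma>0$. The ambient temperature $x_a$ is continuous and bounded. We set $a:=\sigma^2/2$. The load turns OFF at the lower end $\ux$ of the deadband and ON at the upper end $\ox$. The control $u$ is the rate of change of the set-point offset $z$:
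\[
 z(t):=\int_0^tu(s)\dd s,\qquad \ux(t):=\ux_0+z(t),\qquad \ox(t):=\ox_0+z(t),\qquad \delta:=\ox_0-\ux_0>0 .
\]

\subsection{Dynamics of the population}

The population consists of finitely many classes, each with its own $R,C,P,\sigma,x_a$ and its own forced switching term $g$. All classes share the deadband and the temperature interval $(x_L,x_H)$, whose ends we call walls. We omit the class index and write $\avg{\cdot}$ for the average over the classes, weighted by their shares of the installed electric power.

Let $I_a:=(x_L,\ux)$, $I_b:=(\ux,\ox)$, and $I_c:=(\ox,x_H)$. In each class, the densities $f_0$ and $f_1$ of the OFF and ON loads satisfy
\begin{subequations}\label{eq:pde}
\begin{align}
 \partial_tf_0&=\partial_x\big(a\partial_xf_0-(\alpha_0-\lambda u)f_0\big)-g(f_0,f_1)\mathbf 1_{I_b}&&\text{in }I_a\cup I_b,\label{eq:pde0}\\
 \partial_tf_1&=\partial_x\big(a\partial_xf_1-(\alpha_1-\lambda u)f_1\big)+g(f_0,f_1)\mathbf 1_{I_b}&&\text{in }I_b\cup I_c.
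\end{align}
\end{subequations}
Both densities are continuous on $[x_L,x_H]$, and
\begin{subequations}\label{eq:bc}
\begin{align}
 &f_0=0\ \text{ on }[\ox,x_H],\qquad f_1=0\ \text{ on }[x_L,\ux],\label{eq:absorb}\\
 &\partial_xf_0(\ux^-)=\partial_xf_0(\ux^+)+\partial_xf_1(\ux^+),\qquad
  \partial_xf_1(\ox^+)=\partial_xf_0(\ox^-)+\partial_xf_1(\ox^-),\label{eq:transmit}\\
 &a\partial_xf_0=(\alpha_0-\lambda u)f_0\ \text{ at }x_L,\qquad
  a\partial_xf_1=(\alpha_1-\lambda u)f_1\ \text{ at }x_H.\label{eq:wall}
\end{align}
\end{subequations}
The constant $\lambda\in[0,1]$ is common to all classes, and we put $\kappa:=1+\lambda$.

\begin{remark}
The model of \cite{ZZZ} has one class and $\lambda=1$. The value $\lambda=0$ corresponds to a set-point that acts on \eqref{eq:sde} through the switching thresholds alone. Our proofs cover both conventions. The strict signs of $\partial_xf_1(\ux^+)$ and $\partial_xf_0(\ox^-)$, which are imposed in \cite{ZZZ}, are not assumed here.
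\end{remark}

Define the total density, its distribution function, the ON fraction, and the two switching fluxes by
\[
 \rho:=f_0+f_1,\qquad F:=\int_{x_L}^x\rho,\qquad m:=\int_{x_L}^{x_H}f_1,\qquad
 J_0:=-a\partial_xf_0(\ox^-),\qquad J_1:=a\partial_xf_1(\ux^+).
\]
Condition \eqref{eq:transmit} says that $\partial_x\rho$ is continuous. For unit initial mass, adding and integrating the equations \eqref{eq:pde} turns \eqref{eq:wall} into
\begin{equation}\label{eq:F}
 \partial_tF=a\partial_{xx}F+\lambda u\,\partial_xF-\alpha_0f_0-\alpha_1f_1,\qquad F(x_L,t)=0,\quad F(x_H,t)=1 .
\end{equation}

We often use the coordinate $X:=x+\lambda z(t)$ and mark functions of $(X,t)$ with a hat. In this coordinate the terms containing $u$ disappear from \eqref{eq:pde} and \eqref{eq:F}. The walls are at $x_L+\lambda z$ and $x_H+\lambda z$, and the deadband is $(\zeta,\zeta+\delta)$, where
\[
 \zeta(t):=\ux_0+\kappa z(t).
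\]

\subsection{Problem statement and assumptions}

Fix a switch-on time $t_0>0$ and a permitted range $[z_-,z_+]$ for the offset, with $z_-<0<z_+$ and
\[
 d:=\min\{\ux_0+z_--x_L,\ x_H-\ox_0-z_+,\ \delta,\ 1\}>0 .
\]
The deadband is thus always at distance at least $d$ from the walls. For $T\ge t_0$, an input $u\in L^\infty(0,T)$ is called \emph{admissible} if $u=0$ on $(0,t_0)$ and $z_-<z(t)<z_+$ for $t<T$. The following assumptions are in force throughout.
\begin{enumerate}
\item[(G)] The function $g:[0,\infty)^2\to\mathbb R$ is Lipschitz with constant $L_g$ in each variable, and $g(0,s)\le0\le g(s,0)$ for $s\ge0$.
\item[(F)] The initial densities are continuous and nonnegative, satisfy \eqref{eq:absorb}, and have total mass one in each class.
\item[(Y)] The reference $y_d$ is Lipschitz with constant $L_d$ and takes values in a given interval $[y_-,y_+]\subset[0,1]$.
\end{enumerate}
Assumption (G) is weaker than (G1)--(G3) in \cite{ZZZ}. It implies $-L_gf_1\le g(f_0,f_1)\le L_gf_0$.

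\begin{definition}\label{def:sol}
A solution for an admissible input is a pair of continuous nonnegative functions $f_0,f_1$ on $[x_L,x_H]\times[0,T]$ that take the initial data, satisfy \eqref{eq:absorb}, and have the following properties on each time interval $(\tau,T)$ with $\tau>0$:
\begin{enumerate}
\item[(i)] $F$ is in $W^{2,1}_4$ up to the walls and satisfies \eqref{eq:F};
\item[(ii)] $\rho$ is in $W^{2,1}_4$ away from the walls;
\item[(iii)] $f_0$ and $f_1$ are in $W^{2,1}_4$ in the deadband, up to its ends, and satisfy \eqref{eq:pde} there a.e.
\end{enumerate}
\end{definition}

For such a solution, \eqref{eq:pde} holds a.e.\ in all three intervals, \eqref{eq:transmit} holds pointwise by (P2), and \eqref{eq:wall} holds in the integrated form \eqref{eq:F}. Also $J_0,J_1\ge0$. If $B>0$ bounds $|\alpha_0|$ and $|\alpha_1|$ in all classes, then
\begin{equation}\label{eq:Fhat}
 |\partial_t\hat F-a\partial_{XX}\hat F|\le B\,\partial_X\hat F .
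\end{equation}

The goal is to make the normalized power $\ytot:=\avg{m}\in[0,1]$ follow $y_d$ by means of a bounded control.

\section{Control design and stability analysis}\label{sec:control}

We first introduce the output and the controller and then analyze the closed loop. The analysis uses Theorems~\ref{thm:wp} and~\ref{thm:key} of Section~\ref{sec:pde}, whose proofs do not involve any feedback law.

\subsection{Control design}

For a weight $\theta\in(0,1]$, define the output and the tracking error by
\begin{equation}\label{eq:output}
 y:=\ytot+\theta\avg{\int_{I_c}f_1-\int_{I_a}f_0}=\avg{m}+\theta\avg{1-F(\ox)-F(\ux)},\qquad e:=y-y_d .
\end{equation}
For one class and $\theta=1$, this is the output of \cite{ZZZ} divided by the installed power. Clearly $|y-\ytot|\le\theta$. Since $1-F(\ox)\le m\le1-F(\ux)$ and $1+2\theta\le3$, we also have
\begin{equation}\label{eq:quantile}
 3\avg{1-F(\ux)}\ge y+\theta,\qquad 3\avg{F(\ox)}\ge1+\theta-y .
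\end{equation}

\begin{theorem}\label{thm:io}
For every admissible input, $y$ is locally Lipschitz on $(0,T]$ and
\begin{equation}\label{eq:io}
 \dot y=-Du+\Gamma\quad\text{a.e.},
\end{equation}
where $D$ and $\Gamma$ are the continuous functions
\begin{align*}
 D&:=\kappa\theta\avg{\rho(\ux)+\rho(\ox)},\\
 \Gamma&:=\avg{J_0-J_1+\int_{I_b}g}+\theta\avg{(\alpha_0\rho-a\partial_x\rho)(\ux)+(\alpha_1\rho-a\partial_x\rho)(\ox)}.
\end{align*}
\end{theorem}

\begin{pf*}{Proof.}
We record two identities that are also needed later. If $\phi(X)$ has a Lipschitz derivative, then \eqref{eq:F} gives
\begin{equation}\label{eq:weakrho}
 \ddt\int\phi\hat\rho\dd X=\int\phi'\big(\hat\alpha_0\hat f_0+\hat\alpha_1\hat f_1-a\partial_X\hat\rho\big)\dd X .
\end{equation}
Next, let $\psi(X)$ be smooth and constant near the left wall. Multiply \eqref{eq:pde0} by $\psi$ and integrate by parts over $I_a$ and $I_b$. The terms due to the motion of the deadband cancel, because $f_0$ is continuous at $\ux$ and zero at $\ox$. By \eqref{eq:bc},
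\begin{equation}\label{eq:weak0}
 \ddt\int\psi\hat f_0\dd X=\int(a\psi''+\hat\alpha_0\psi')\hat f_0\dd X+\psi(\zeta)J_1-\psi(\zeta+\delta)J_0-\int_\zeta^{\zeta+\delta}\psi g\dd X .
\end{equation}
The choice $\psi=1$ yields
\begin{equation}\label{eq:mdot}
 \dot m=J_0-J_1+\int_{I_b}g .
\end{equation}
Finally, $\ddt\hat F(\zeta(t),t)=(a\partial_x\rho-\alpha_0\rho+\kappa u\rho)(\ux)$, and the same formula holds at $\ox$ with $\alpha_1$. Substitution into \eqref{eq:output} gives \eqref{eq:io}. Continuity of $D$ and $\Gamma$ follows from (P2). \done
\end{pf*}

Choose $k>0$ and $\gamma\in(0,1)$, and let
\[
 \beta(s,t):=\big[s^{1-\gamma}-k(1-\gamma)t\big]_+^{1/(1-\gamma)},\qquad T_s:=\frac{2^{1-\gamma}}{k(1-\gamma)} .
\]
Thus $\beta(s,\cdot)$ solves \eqref{eq:old} with $\Gamma=0$ and initial value $s\ge0$. Since $|e(t_0)|\le2$, we have $\beta(|e(t_0)|,t)=0$ for $t\ge T_s$. Any $T_s>0$ can be prescribed by the choice of $k$.

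Let $\mathcal Y$ be the smallest interval containing $[y_-,y_+]$ and $y(t_0)$, and let $\Pi$ be the projection of $\mathbb R$ onto $\mathcal Y$. We define the \emph{target}
\[
 r(t):=\Pi\big(y_d(t)+\sgn(e(t_0))\,\beta(|e(t_0)|,t-t_0)\big),\qquad t\ge t_0 .
\]
It is Lipschitz with constant $L:=L_d+2k$, and
\begin{equation}\label{eq:r}
 r(t_0)=y(t_0),\qquad |r(t)-y_d(t)|\le\beta(|e(t_0)|,t-t_0).
\end{equation}
The proposed controller is the relay
\begin{equation}\label{eq:relay}
 u(t)\in U\Sgn\big(y(t)-r(t)\big),\qquad t>t_0 .
\end{equation}

A \emph{closed-loop solution} on $[0,T]$ is an admissible input that satisfies the feedback law a.e.\ on $(t_0,T)$. It is \emph{maximal} if $z(T)\in\{z_-,z_+\}$. An input on $[0,\infty)$ that is a closed-loop solution on every $[0,T]$ is called \emph{global}, and also counts as maximal.

\begin{remark}
The output is a weighted count of the loads that are ON, above the deadband, and below it. The feedback of \cite{ZZZ} needs, in addition to $y$, the densities $f_0(\ux)$ and $f_1(\ox)$ and the derivative $\dot y_d$. The relay \eqref{eq:relay} needs none of these.
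\end{remark}

\subsection{Finite-time stability of the tracking error}

A constant is called \emph{structural} if it depends only on positive lower and upper bounds for $R,C,P,\sigma$, on bounds for $|x_a|$ and $L_g$, and on $x_L,x_H,\ux_0,\delta,z_\pm,t_0,\theta,L$. In particular, it does not depend on the initial densities, the horizon, or the number and weights of the classes. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume (G), (F), and (Y), and let $\theta\in(0,1]$. There are structural constants $U_*,\eps_*,\Gamma_*>0$ such that the following statements hold for every $U\ge U_*$.
\begin{enumerate}
\item[(i)] The closed loop under \eqref{eq:relay} has exactly one maximal solution $u^*$, and $u^*$ does not depend on $U$. It satisfies $|u^*|\le U_*/4$ a.e. For all $t\ge t_0$ in its interval of existence,
\[
 y(t)=r(t),\qquad |\Gamma(t)|\le\Gamma_*,\qquad |e(t)|\le\beta(|e(t_0)|,t-t_0).
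\]
In particular, $e(t)=0$ and $|\ytot(t)-y_d(t)|\le\theta$ for all such $t\ge t_0+T_s$.
\item[(ii)] Every admissible input that achieves $y=r$ on $[t_0,T]$ is a restriction of $u^*$. Hence no admissible input follows the target for longer than the relay does.
\item[(iii)] Let $n$ and $v$ be a measurement error and an input disturbance with $\|n\|_{L^\infty}<\eps_*$ and $\|v\|_{L^\infty}\le U/2$. With the same target $r$, the closed loop under
\begin{equation}\label{eq:noisy}
 u\in U\Sgn(y-r+n)+v
\end{equation}
has a maximal solution, and every solution satisfies, for $t\ge t_0$ in its interval of existence,
\begin{equation}\label{eq:ftiss}
 |e(t)|\le\beta(|e(t_0)|,t-t_0)+\|n\|_{L^\infty(t_0,t)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{pf*}{Proof.}
\emph{Step 1: Choice of the constants.} Let $c_*,K_*,U_0,\eps_0,\nu$ be as in Theorem~\ref{thm:key}. Choose $\eps_*\in(0,\eps_0]$ and $U_*\ge U_0$ such that
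\[
 K_*(\eps_*+1/U_*)^\nu+L/U_*\le c_*/4,
\]
and put $\Gamma_*:=c_*U_*/4$. If an admissible input is bounded by some $U'\ge U_*$ and $|y-r|\le\eps_*$ on $[t_0,T]$, then
\begin{equation}\label{eq:dominate}
 D\ge c_*,\qquad |\Gamma|+L\le c_*U'/4\qquad\text{on }[t_0,T].
\end{equation}

\emph{Step 2: Existence for \eqref{eq:noisy}.} Suppose that a solution is given on $[0,t_1]$, with $t_1\ge t_0$ and $z_-<z(t_1)<z_+$. For $t_1=t_0$ this is the zero input. Put $\tau:=\operatorname{dist}(z(t_1),\{z_-,z_+\})/(2U)$. Every continuation bounded by $3U/2$ is admissible on $[0,t_1+\tau]$. The delayed law
\[
 u_j(t)=U\sgn\big((y_j-r)(\max\{t-1/j,t_1\})+n(t)\big)+v(t),\qquad t_1<t<t_1+\tau,
\]
defines such a continuation $u_j$, with output $y_j$, in finitely many steps. A subsequence converges weakly-$*$ to some $u$, and $y_j\to y$ uniformly by Theorem~\ref{thm:wp}(ii). We have $|u-v|\le U$. At each time where $y-r+n\ne0$, the values $u_j$ eventually equal $U\sgn(y-r+n)+v$. Hence $u$ satisfies \eqref{eq:noisy}.

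Now repeat the construction. If the lengths of the successive intervals have an infinite sum, we obtain a global solution. Otherwise they tend to zero, and $z$ reaches $z_-$ or $z_+$ at the limiting time. In both cases the solution is maximal.

\emph{Step 3: The error estimate.} Take a solution of \eqref{eq:noisy} on $[0,T]$, and let $\eps:=\|n\|_{L^\infty(t_0,T)}$. Let $T'\le T$ be the largest time such that $|y-r|\le\eps_*$ on $[t_0,T']$. On this interval \eqref{eq:dominate} holds with $U'=3U/2$. At almost every time in it where $|y-r|>\eps$, we have $u\sgn(y-r)\ge U/2$, and \eqref{eq:io} gives
\[
 \ddt|y-r|\le-\tfrac12c_*U+\tfrac38c_*U<0 .
\]
Since $y(t_0)=r(t_0)$, it follows that $|y-r|\le\eps<\eps_*$ on $[t_0,T']$. Hence $T'=T$, and \eqref{eq:r} yields \eqref{eq:ftiss}. This proves (iii). Taking $n=v=0$, we see that \eqref{eq:relay} has a maximal solution and that all its solutions satisfy $y=r$.

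\emph{Step 4: Bounds and uniqueness.} Let $u$ be any admissible input with $y=r$ on $[t_0,T]$. By \eqref{eq:io},
\begin{equation}\label{eq:equivalent}
 u=(\Gamma-\dot r)/D\quad\text{a.e. on }(t_0,T).
\end{equation}
Applying \eqref{eq:dominate} with $U':=\max\{\|u\|_{L^\infty},U_*\}$ gives $\|u\|_{L^\infty}\le U'/4$. Therefore $U'=U_*$, $|u|\le U_*/4$, and $|\Gamma|\le\Gamma_*$.

Let $\tilde u$ be a second such input on $[0,T]$, and let $t_1\ge t_0$ be the largest time up to which the two agree. If $t_1<T$, then \eqref{eq:dominate}, \eqref{eq:equivalent}, and Theorem~\ref{thm:wp}(iii) give, for small $\tau$,
\[
 \|u-\tilde u\|_{L^\infty(t_1,t_1+\tau)}\le K\tau^{1/4}\|u-\tilde u\|_{L^\infty(t_1,t_1+\tau)} .
\]
The inputs then agree beyond $t_1$, a contradiction. So any two admissible inputs with $y=r$ agree where both are defined. Since an admissible input cannot continue past a time at which $z\in\{z_-,z_+\}$, statements (i) and (ii) follow. \done
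\end{pf*}

\begin{remark}\label{rem:zero}
The restriction $\theta>0$ is necessary. By \eqref{eq:mdot}, $\ytot$ is continuously differentiable for $t>0$ under every admissible input. A Lipschitz reference with a dense set of corners therefore cannot equal $\ytot$ on any interval.
\end{remark}

\begin{remark}
By \eqref{eq:equivalent}, the ideal control $u^*$ is continuous on every interval on which $\dot r$ is. In practice the relay is sampled at times $t_0+jt_s$ and held in between. As long as $|y-r|\le\eps_*$, we have $|\dot y-\dot r|\le2K_*U$ by \eqref{eq:dominate} and Theorem~\ref{thm:key}, so sampling acts as a measurement error of size $2K_*Ut_s$. If this number is less than $\eps_*$, the argument of Step~3 gives $|y-r|\le2K_*Ut_s$ on the whole interval of existence.
\end{remark}

The same estimate completes the analysis of the linearizing feedback
\begin{equation}\label{eq:oldlaw}
 u=\frac{k_1|y-r|^\gamma\sgn(y-r)-\dot r}{D},\qquad t>t_0 .
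\end{equation}
For one class, $\lambda=\theta=1$, and $e(t_0)=0$, we have $r=y_d$, and \eqref{eq:oldlaw} is the control law of \cite{ZZZ}.

\begin{theorem}\label{thm:old}
Let $U_*,\eps_*,\Gamma_*$ be as in the proof of Theorem~\ref{thm:main}, and let $k_1\ge2\Gamma_*\eps_*^{-\gamma}$. The closed loop under \eqref{eq:oldlaw} has a maximal solution. Every solution satisfies $|u|\le U_*$ a.e.\ and, for $t\ge t_0$ in its interval of existence,
\[
 |\Gamma(t)|\le\Gamma_*,\qquad |e(t)|\le\beta(|e(t_0)|,t-t_0)+(\Gamma_*/k_1)^{1/\gamma}.
\]
\end{theorem}

\begin{pf*}{Proof.}
Modify \eqref{eq:oldlaw} by replacing $D$ with $\max\{D,c_*\}$ and projecting the result onto $[-U_*,U_*]$. The modified law is bounded and continuous in $(y,D)$. It has a maximal solution by the argument of Step~2 above, with both $y-r$ and $D$ delayed.

Take a solution of either law on $[0,T]$, and let $T'\le T$ be the largest time such that $k_1|y-r|^\gamma\le2\Gamma_*$ on $[t_0,T']$. On this interval $|y-r|\le\eps_*$, and so $D\ge c_*$. Since $L\le\Gamma_*$, the right-hand side of \eqref{eq:oldlaw} is bounded there by $3\Gamma_*/c_*<U_*$. Thus the two laws coincide on $[t_0,T']$, and \eqref{eq:dominate} gives $|\Gamma|\le\Gamma_*$. By \eqref{eq:io}, the function $y-r$ solves \eqref{eq:old} with gain $k_1$ and initial value zero. Hence $k_1|y-r|^\gamma\le\Gamma_*$ on $[t_0,T']$, which forces $T'=T$. The bound on $e$ follows from \eqref{eq:r}. \done
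\end{pf*}

\subsection{Properties of the Fokker-Planck system}\label{sec:pde}

The next two theorems were used above. They are proved in Appendices~A and~B, respectively.

\begin{theorem}[Well-posedness]\label{thm:wp}
Assume (G) and (F).
\begin{enumerate}
\item[(i)] Every admissible input has exactly one solution in the sense of Definition~\ref{def:sol}. For $t>0$, $\hat F$ is in $C^{2,1}$ strictly between the walls, and $\hat f_0,\hat f_1$ are in $C^{2,1}$ in the open deadband.
\item[(ii)] If admissible inputs $u_j$ converge weakly-$*$ in $L^\infty(0,T)$ to an admissible input $u$, then $y_j\to y$ and $D_j\to D$ uniformly on $[t_0,T]$.
\item[(iii)] Let two admissible inputs $u,\tilde u$ agree on $[0,t_1]$, where $t_0\le t_1<T$. There is a constant $K$, which may depend on both solutions, such that for all small $\tau>0$,
\[
 \sup_{[t_1,t_1+\tau]}\big(|D-\tilde D|+|\Gamma-\tilde\Gamma|\big)\le K\tau^{1/4}\|u-\tilde u\|_{L^\infty(t_1,t_1+\tau)} .
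\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Estimate of $\Gamma$]\label{thm:key}
Assume (G), (F), and (Y), and let $\theta\in(0,1]$. There are structural constants $c_*,K_*,U_0,\eps_0>0$ and $\nu\in(0,1/2]$ with the following property. Let $U\ge U_0$ and $0\le\eps\le\eps_0$. If an admissible input satisfies $|u|\le U$ and $|y-r|\le\eps$ on $[t_0,T]$, then
\[
 c_*\le D\le K_*,\qquad |\Gamma|\le K_*U\,(\eps+1/U)^\nu\qquad\text{on }[t_0,T].
\]
\end{theorem}

It remains to decide when a maximal solution is global. A sustained demand for low power warms the loads, so some condition on the permitted range is to be expected. It suffices that the range extend, by an explicit margin, beyond the equilibrium temperatures of loads that are always ON and always OFF.

\begin{theorem}[Global tracking]\label{thm:global}
Suppose that $x_{\min}\le x_a(t)-RP$ and $x_a(t)\le x_{\max}$ for all classes and times, and that the initial densities vanish outside $[x_{\min},x_{\max}]$. Let $\mu_1>0$, and suppose that
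\[
 \ox_0+z_-<x_{\min}-\sqrt{3\avg{aRC}/\mu_1},\qquad \ux_0+z_+>x_{\max}+\sqrt{3\avg{aRC}/\mu_1}.
\]
Then every admissible input with $y(T)\in[\mu_1-\theta,1+\theta-\mu_1]$ satisfies $z_-<z(T)<z_+$. In particular, the solution $u^*$ of Theorem~\ref{thm:main} is global if $\mathcal Y\subset[\mu_1-\theta,1+\theta-\mu_1]$.
\end{theorem}

\begin{pf*}{Proof.}
Let $X_0:=x_{\max}+\lambda z_+$ and $\phi(X):=[X-X_0]_+^2$. We have $\hat\alpha_i\le(X_0-X)/(RC)$ for $i=0,1$. Since $x_L<x_{\max}$, the derivative $\phi'$ vanishes at the left wall, and it is nonnegative at the right wall. An integration by parts in \eqref{eq:weakrho} therefore gives
\[
 \ddt\int\phi\hat\rho\dd X\le2a-\frac{2}{RC}\int\phi\hat\rho\dd X .
\]
The integral is zero at $t=0$, so it never exceeds $aRC$. If $z(T)=z_+$, then $\zeta(T)-X_0=\ux_0+z_+-x_{\max}$. By \eqref{eq:quantile} and Chebyshev's inequality,
\[
 \frac{\mu_1}{3}\le\avg{1-\hat F(\zeta(T),T)}\le\frac{\avg{aRC}}{(\ux_0+z_+-x_{\max})^2}<\frac{\mu_1}{3},
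\]
which is impossible. The case $z(T)=z_-$ is excluded in the same way, using $\phi(X)=[x_{\min}+\lambda z_--X]_+^2$ and the second inequality in \eqref{eq:quantile}. The last assertion follows because $y=r\in\mathcal Y$ along $u^*$. \done
\end{pf*}

\begin{remark}
For the model and the output of \cite{ZZZ}, and for $y(t_0)\in[0,1]$, one may take $\mu_1=1$. The margin is then $\sigma\sqrt{3RC/2}$. Under the hypotheses of Theorem~\ref{thm:global}, every Lipschitz reference with values in $[0,1]$ is then tracked exactly for all $t\ge t_0+T_s$. For a narrower range, chosen for the comfort of the users, Theorem~\ref{thm:main}(ii) shows that the relay follows the target for as long as any admissible input can.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have estimated the state-dependent term that is treated as a disturbance in \cite{ZZZ} and shown that a bounded output feedback dominates it. Within the permitted set-point range, this gives a unique closed-loop solution, exact tracking of the corrected output after a prescribed time, and tracking of the total power to any prescribed accuracy. The threshold $U_*$ depends on $\theta$ and $t_0$, and the value produced by the proof is too conservative for tuning. Realistic gain bounds, finite populations, and compressor lockout times are not treated here.

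\section*{Appendix A: Proof of Theorem~\ref{thm:wp}}

For a given input the classes are independent, so we consider one class. In this appendix, constants may depend on $T$, on a bound for the input, and on the initial data.

\emph{Step 1: A truncated problem.} Extend $g$ by $g(s_0,s_1):=g([s_0]_+,[s_1]_+)$. The unknowns are $\rho$ and $\varphi(\xi,t):=f_1(\ux(t)+\xi,t)$ for $0\le\xi\le\delta$. Given a continuous pair $(\rho,\varphi)$ on a time interval $[0,\tau]$, let $f_1$ equal $0$ on $I_a$, $\varphi(x-\ux,t)$ on $I_b$, and $\rho$ on $I_c$. Let $F^\sharp$ solve
\begin{equation}\label{eq:truncated}
 \partial_tF^\sharp-a\partial_{xx}F^\sharp=(\lambda u-\alpha_0)\rho+\frac PC\min\{[f_1]_+,[\rho]_+\}
\end{equation}
with the initial and boundary values prescribed for $F$, and put $\rho^\sharp:=\partial_xF^\sharp$. After subtracting a linear function and extending oddly and periodically, we can represent $F^\sharp$ by the heat kernel on $\mathbb R$. The $x$-derivative of this kernel has $L^1$ norm $(\pi at)^{-1/2}$. Hence $\rho^\sharp$ is continuous on the closed rectangle. Moreover, two right-hand sides $q_1,q_2$ in \eqref{eq:truncated} give
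\begin{equation}\label{eq:duhamel}
 \sup|\rho^\sharp_1-\rho^\sharp_2|\le K\sqrt\tau\,\sup|q_1-q_2| .
\end{equation}
Next, use (P1) to solve
\begin{equation}\label{eq:band}
 \partial_t\varphi^\sharp=\partial_\xi\big(a\partial_\xi\varphi^\sharp-(\alpha_1-\kappa u)\varphi^\sharp\big)+g(\rho-\varphi,\varphi),\qquad
 \varphi^\sharp(0,t)=0,\quad\varphi^\sharp(\delta,t)=\rho^\sharp(\ox(t),t),
\end{equation}
with the prescribed initial value, where $\alpha_1$ and $\rho$ are evaluated at $\ux+\xi$. The data are continuous by (F).

By \eqref{eq:duhamel} and the maximum principle, the map $(\rho,\varphi)\mapsto(\rho^\sharp,\varphi^\sharp)$ is Lipschitz in the supremum norm with constant $K\sqrt\tau$ for $\tau\le1$. This $K$ does not depend on the initial data. The contraction principle, applied on finitely many consecutive intervals, gives a unique fixed point on $[0,T]$. By (P1), $F$ is in $W^{2,1}_4$ up to the walls for positive times.

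\emph{Step 2: Signs.} At the fixed point, \eqref{eq:truncated} reads $\partial_tF=a\partial_x\rho-b\rho$ with $b$ bounded. Since $F$ is constant at the walls,
\[
 \ddt\int\rho\phi\dd x=-\int(a\partial_x\rho-b\rho)\phi'\dd x\qquad\text{for all }\phi\in H^1(x_L,x_H).
\]
Testing with $[-\rho]_+$ and using Gronwall's inequality gives $\rho\ge0$. Where $\varphi<0$ we have $g\ge0$, so the maximum principle gives $\varphi\ge0$.

Put $f_0:=\rho-f_1$. The minimum in \eqref{eq:truncated} now equals $f_1-[-f_0]_+$. Differentiating \eqref{eq:truncated} in $x$ and subtracting the equation for $f_1$, we obtain in the deadband, in the sense of distributions,
\[
 \partial_tf_0=\partial_x\Big(a\partial_xf_0-(\alpha_0-\lambda u)f_0-\frac PC[-f_0]_+\Big)-g(f_0,f_1).
\]
As $\partial_xf_0$ is locally in $L^4$, (P3) shows that $f_0$ is locally in $W^{2,1}_4$ there. Its initial and boundary values are nonnegative, and $-g\ge0$ where $f_0<0$. The maximum principle, applied in the coordinate $\xi$, gives $f_0\ge0$. The truncation is therefore inactive.

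\emph{Step 3: Regularity, and statements (i) and (ii).} We work away from $t=0$. By (P1) in the coordinate $\xi$, $f_1$ is in $W^{2,1}_4$ up to $\ux$ and $f_0$ is in $W^{2,1}_4$ up to $\ox$. Both are continuous, and $\partial_x(f_0+f_1)\in L^4$, so $\partial_xf_0$ and $\partial_xf_1$ are in $L^4$ on all of $(x_L,x_H)$. Differentiating \eqref{eq:F} and using (P3), we find that $\rho$ is in $W^{2,1}_4$ away from the walls. Consequently each $f_i$ is in $W^{2,1}_4$ up to both ends of the deadband, and we have a solution. Conversely, every solution is a fixed point of Step~1, so it is unique. In the coordinate $X$ the equations do not contain $u$, and (P2) and (P3) give the stated $C^{2,1}$ regularity. This proves (i).

All the above bounds are uniform over bounded sets of admissible inputs. In (ii), the solutions coincide on $[0,t_0]$, and $z_j\to z$ uniformly. By (P2), every subsequence has a further subsequence along which $\rho_j$, $\varphi_j$, and $\partial_\xi\varphi_j$ converge uniformly for $t\in[t_0/2,T]$. In \eqref{eq:truncated} and \eqref{eq:band}, $u_j$ multiplies only these quantities. The limit is therefore the fixed point for $u$, and (ii) follows.

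\emph{Step 4: Statement (iii).} Let $\|\cdot\|$ be the supremum norm over the times in $[t_1,t_1+\tau]$. Put $A:=\|u-\tilde u\|$ and $\mathcal E:=\|\rho-\tilde\rho\|+\|\varphi-\tilde\varphi\|$. Then $\|z-\tilde z\|\le\tau A$. Both solutions have bounded $x$-derivatives near the deadband, so $\|f_1-\tilde f_1\|\le\mathcal E+K\tau A$ for small $\tau$. From \eqref{eq:duhamel} and the maximum principle for the difference of the equations \eqref{eq:band},
\[
 \|\rho-\tilde\rho\|\le K\sqrt\tau(\mathcal E+A),\qquad
 \|\varphi-\tilde\varphi\|\le K\|\rho-\tilde\rho\|+K\tau(\mathcal E+A).
\]
Hence $\mathcal E\le K\sqrt\tau A$ for small $\tau$. For $-d/2\le\xi\le\delta+d/2$, set
\[
 w_i(\xi,t):=f_i(\ux_0+z(t)+\xi,t)-\tilde f_i(\ux_0+\tilde z(t)+\xi,t).
\]
These functions vanish for $t\le t_1$ and satisfy $\|w_i\|\le K\sqrt\tau A$. For $0<\xi<\delta$,
\begin{equation}\label{eq:difference}
 |\partial_tw_i-a\partial_{\xi\xi}w_i|\le K|\partial_\xi w_i|+KA .
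\end{equation}
Moreover, $w_1=0$ for $\xi\le0$ and $w_0=0$ for $\xi\ge\delta$. Lemma~\ref{lem:grad} with $\ell=\tau^{1/4}$ gives $|\partial_\xi w_1|\le K\tau^{1/4}A$ for $\xi\le\delta/2$, and $|\partial_\xi w_0|\le K\tau^{1/4}A$ for $\xi\ge\delta/2$.

The drift term in the equation for $\rho$ can be written in two ways:
\begin{equation}\label{eq:twoways}
 \alpha_0f_0+\alpha_1f_1=\alpha_0\rho-\frac PCf_1=\alpha_1\rho+\frac PCf_0 .
\end{equation}
Using the first form for $\xi<\delta/2$ and the second for $\xi>\delta/2$, we see that $w_0+w_1$ satisfies \eqref{eq:difference} for $-d/2<\xi<\delta+d/2$. Lemma~\ref{lem:grad} then gives $|\partial_\xi(w_0+w_1)|\le K\tau^{1/4}A$ at $\xi=0$ and $\xi=\delta$. Every term of $D-\tilde D$ and $\Gamma-\tilde\Gamma$ is now bounded by $K\tau^{1/4}A$. \done

\section*{Appendix B: Proof of Theorem~\ref{thm:key}}

In this appendix all constants are structural. We decrease $\eps_0$ finitely many times. The bound $|u|\le U$ is not used before Step~6.

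\emph{Step 1: Lower bounds valid for every admissible input.} Let $X_-:=x_L+\lambda z_+$ and $X_+:=x_H+\lambda z_-$. The left wall never passes $X_-$, the right wall never passes $X_+$, and
\begin{equation}\label{eq:gap}
 X_+-X_-\ge x_H-x_L-(z_+-z_-)\ge\delta+2d .
\end{equation}
Take $\omega$ from Lemma~\ref{lem:barrier} with $\Delta:=2(x_H-x_L)$ and with $a_0$ a lower bound for $a$ over the classes. Let $c_1\in(0,1]$ be the infimum of $\partial_s\omega$ for $t\ge t_0$. By \eqref{eq:Fhat}, Lemma~\ref{lem:barrier}(ii) applies to $\hat F$ with $s=X-X_-$, and to $1-\hat F$ with $s=X_+-X$. Thus, for $t\ge t_0$ and $X$ between the walls,
\begin{equation}\label{eq:tails}
 \hat F(X,t)\ge c_1(X-X_-),\qquad 1-\hat F(X,t)\ge c_1(X_+-X).
\end{equation}
On $[0,t_0]$ the walls are at rest, and the same argument works with $x_L,x_H$ in place of $X_-,X_+$. Therefore
\begin{equation}\label{eq:start}
 c_1d\le1-F(\ox_0,t_0)\le m(t_0)\le1-F(\ux_0,t_0)\le1-c_1d .
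\end{equation}

We next show that
\begin{equation}\label{eq:logistic}
 \hat\rho\ge c_1\hat F(1-\hat F)\qquad\text{for }t\ge t_0 .
\end{equation}
By \eqref{eq:Fhat} and the strong maximum principle, $0<\hat F<1$ strictly between the walls for $t>0$. The function $V:=\log(\hat F/(1-\hat F))$ is nondecreasing in $X$ and satisfies
\[
 |\partial_tV-a\partial_{XX}V|\le a(\partial_XV)^2+B\,\partial_XV .
\]
For $X<Y$ strictly between the walls and $0<t\le T$, put
\[
 \Psi(X,Y,t):=V(Y,t)-V(X,t)-\omega(Y-X,t).
\]
Suppose that $\inf\Psi<0$. Since $\Psi\ge-\omega$, both $t$ and $Y-X$ stay away from zero along a minimizing sequence. If $X$ approached the left wall or $Y$ the right wall, $\Psi$ would tend to $+\infty$. So the infimum is attained, and at the minimum point
\[
 \partial_XV(X)=\partial_XV(Y)=\partial_s\omega\le1,\qquad
 \partial_{XX}V(Y)\ge\partial_{ss}\omega,\qquad \partial_{XX}V(X)\le-\partial_{ss}\omega,\qquad \partial_t\Psi\le0 .
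\]
The first three relations and \eqref{eq:omega} give
\[
 \partial_t\Psi\ge2\big(a\partial_{ss}\omega-(a+B)\partial_s\omega\big)-\partial_t\omega>0,
\]
a contradiction. Hence $\Psi\ge0$. Letting $Y\downarrow X$ gives $\partial_XV\ge c_1$ for $t\ge t_0$, which is \eqref{eq:logistic}.

\emph{Step 2: The lower bound for $D$.} Let $\mu:=\min\{\theta,c_1d\}$ and $\eps_0\le\mu/2$. By \eqref{eq:start} and (Y), we have $\mathcal Y\subset[\mu-\theta,1+\theta-\mu]$. Fix $t\in[t_0,T]$. Since $|y-r|\le\mu/2$, \eqref{eq:quantile} gives
\[
 \avg{1-\hat F(\zeta,t)}\ge\mu/6,\qquad\avg{\hat F(\zeta+\delta,t)}\ge\mu/6 .
\]
By \eqref{eq:gap}, either $\zeta\ge X_-+d$ or $\zeta+\delta\le X_+-d$. Put $Z:=\zeta$ in the first case and $Z:=\zeta+\delta$ otherwise. As \eqref{eq:tails} holds in every class,
\[
 \avg{\hat F(1-\hat F)}(Z,t)\ge c_2:=c_1d\mu/6 .
\]
Now \eqref{eq:logistic} yields $D\ge c_*:=\theta c_1c_2$.

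We also need an integrated form of this bound. Define the function
\[
 G(X,t):=\avg{\hat F(X,t)+\hat F(X+\delta,t)},
\]
which is nondecreasing in $X$ and satisfies $y=\avg{m}+\theta\,(1-G(\zeta(t),t))$. Let $0\le h\le d$, and put $I:=|\hat F(Z\pm h,t)-\hat F(Z,t)|$ in a given class. The map $s\mapsto s(1-s)$ is $1$-Lipschitz on $[0,1]$, so \eqref{eq:logistic} gives
\[
 I\ge c_1h\big((\hat F(1-\hat F))(Z,t)-I\big).
\]
Since $c_1h\le1$, averaging over the classes yields
\begin{equation}\label{eq:increment}
 |G(\zeta(t)\pm h,t)-G(\zeta(t),t)|\ge c_3h,\qquad c_3:=c_1c_2/2 .
\end{equation}

\emph{Step 3: An inequality for a displacement of the deadband.} Call $[s,t]\subset[t_0,T]$ a \emph{crossing} of height $h>0$ if $|\zeta(t)-\zeta(s)|=h$ and $\zeta$ stays between $\zeta(s)$ and $\zeta(t)$ on $[s,t]$. The function $\zeta$ is continuous, and it is constant on $[0,t_0]$. Hence every subinterval of $[0,T]$ on which it oscillates by at least $h$ contains a crossing of height $h$.

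Consider a crossing with $\zeta(t)=\zeta(s)+h$ and $h\le d/4$. Put $\tau:=t-s$, and let $0<\ell\le h/4$. During $[s,t]$, the interval $\Omega:=[\zeta(s),\zeta(t)+\delta]$ stays within distance $d/4$ of the deadband and so does not meet the walls. Let $M_\ell$ bound the $\hat\rho$-mass of every subinterval of $\Omega$ of length $\ell$, in all classes and at all times in $[s,t]$.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For $[Y,Y+\ell]\subset\Omega$, use $\phi=\chi((X-Y)/\ell)$ in \eqref{eq:weakrho}. After an integration by parts, the right-hand side is at most $K_1\ell^{-2}M_\ell$ in absolute value, where $K_1$ bounds $a\sup|\chi''|+B\sup|\chi'|$. Since $1-\hat F(Y+\ell)\le\int\phi\hat\rho\le1-\hat F(Y)$, we obtain
\begin{equation}\label{eq:shift}
 \hat F(Y,t')\le\hat F(Y+\ell,t'')+\mathcal R\quad\text{for all }t',t''\in[s,t],\qquad\mathcal R:=K_1\tau\ell^{-2}M_\ell .
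\end{equation}

Fix a level $\xi\in[\zeta(s),\zeta(s)+h/2]$, and let $s'$ be the last time in $[s,t]$ at which $\zeta=\xi$. Then $\zeta\ge\xi$ on $[s',t]$. Apply \eqref{eq:weak0} on $[s',t]$ with $\psi=1-\chi((X-\xi-\delta+\ell)/\ell)$. The $J_0$ term vanishes, because $\psi=0$ on $[\xi+\delta,\infty)$. The $J_1$ term is nonnegative, and $g\le L_gf_0$. Therefore
\[
 1-m(t)\ge\int\psi\hat f_0(\cdot,t)\ge\int\psi\hat f_0(\cdot,s')-\mathcal R-L_g\tau .
\]
At time $s'$, the function $(1-\psi)\hat f_0$ is supported in $[\xi+\delta-\ell,\xi+\delta]$. Using \eqref{eq:shift} twice, we get
\begin{align*}
 m(t)-m(s')&\le\hat F(\xi+\delta,s')-\hat F(\xi+\delta-\ell,s')+\mathcal R+L_g\tau\\
 &\le\hat F(\xi+\delta+\ell,t)-\hat F(\xi+\delta-2\ell,t)+3\mathcal R+L_g\tau .
\end{align*}
On the other hand, $\xi+\ell\le\zeta(t)-h/4$. By \eqref{eq:shift} and \eqref{eq:increment},
\[
 G(\zeta(t),t)-G(\xi,s')\ge G(\zeta(t),t)-G(\xi+\ell,t)-2\mathcal R\ge c_3h/4-2\mathcal R .
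\]
The tracking hypothesis gives $y(t)-y(s')\ge-2\eps-L\tau$. Combining the last three estimates,
\begin{equation}\label{eq:crossing}
 \frac{\theta c_3}{4}\,h\le2\eps+(L+L_g)\tau+5K_1\frac{\tau M_\ell}{\ell^2}
 +\avg{\hat F(\xi+\delta+\ell,t)-\hat F(\xi+\delta-2\ell,t)} .
\end{equation}
For a crossing with $\zeta(t)<\zeta(s)$, reflect $X\mapsto-X$ and exchange the indices $0$ and $1$. This replaces $y$ by $1-y$ and preserves every bound just used. The consequences of \eqref{eq:crossing} drawn below therefore hold for crossings in both directions.

\emph{Step 4: A modulus of continuity for the set-point.} We use \eqref{eq:crossing} twice. First take $h=d/4$ and $M_\ell=1$. The last term of \eqref{eq:crossing} has integral at most $3\ell$ with respect to $\xi$, so it is at most $6\ell/h$ for some permitted level $\xi$. Choose $\ell$ small, and then $\eps_0$ and $\tau_1\in(0,1]$ small, so that \eqref{eq:crossing} fails for $\tau\le\tau_1$. We conclude that
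\begin{equation}\label{eq:coarse}
 |\zeta(t)-\zeta(s)|<d/4\qquad\text{for }s,t\in[0,T],\ |t-s|\le\tau_1 .
\end{equation}

Over such a time interval the walls move by less than $d/8$, since $\lambda/\kappa\le1/2$. By \eqref{eq:Fhat}, we may thus apply Lemma~\ref{lem:grad} to $\hat F$, with $\ell=\min\{d/4,\sqrt{\tau_1},\sqrt{t_0}/2\}$, at every point within distance $d/2$ of the deadband. As $0\le\hat F\le1$, there is a constant $M$ such that
\begin{equation}\label{eq:upper}
 \hat\rho(X,t)\le M\qquad\text{for }t\in[t_0/2,T],\ \ \zeta(t)-d/2\le X\le\zeta(t)+\delta+d/2 .
\end{equation}
In particular, $D\le4M$.

Now take any crossing with $\tau\le\tau_1$. It has height $h<d/4$. By \eqref{eq:upper} we may take $M_\ell=M\ell$, and the last term of \eqref{eq:crossing} is at most $3M\ell$. Either $h\le4\sqrt\tau$, or the choice $\ell=\sqrt\tau$ is allowed and gives $h\le K(\eps+\sqrt\tau)$. Hence there is a constant $H\ge1$ such that
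\begin{equation}\label{eq:fine}
 |\zeta(t)-\zeta(s)|\le H\big(\eps+\sqrt{|t-s|}\big)\qquad\text{for }s,t\in[0,T],\ |t-s|\le\tau_1 .
\end{equation}

\emph{Step 5: Decay at the absorbing ends.} Let $\ell_0:=\min\{\delta/(6H),\sqrt{\tau_1},\sqrt{t_0/2}\}$ and $\eps_0\le\ell_0/2$. Fix $t_1\in[t_0,T]$, and write $\zeta_1:=\zeta(t_1)$. For $0<\ell\le\ell_0$, define
\[
 Q_\ell:=\{(X,t):\ t_1-\ell^2\le t\le t_1,\ \zeta(t)\le X\le\zeta_1+4H\ell\},\qquad S(\ell):=\sup_{Q_\ell}\hat f_1 .
\]
The function $S$ is nondecreasing. Suppose that $\ell\ge\eps$. By \eqref{eq:fine}, $|\zeta-\zeta_1|\le2H\ell$ on $[t_1-\ell^2,t_1]$. Each time slice of $Q_\ell$ thus has length between $2H\ell$ and $6H\ell\le\delta$ and lies in the closed deadband. By \eqref{eq:upper}, $S(\ell)\le M$, and inside $Q_\ell$
\[
 \partial_t\hat f_1\le a\partial_{XX}\hat f_1+B|\partial_X\hat f_1|+K_2
\]
for a constant $K_2$.

The function $w:=S(\ell)+K_2(t-t_1+\ell^2)-\hat f_1$ is nonnegative on $Q_\ell$. It is at least $S(\ell)$ on the curve $X=\zeta(t)$, where $\hat f_1=0$. In the variables
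\[
 s=(\zeta_1+4H\ell-X)/\ell,\qquad t'=(t-t_1+\ell^2)/\ell^2,
\]
it satisfies the hypotheses of Lemma~\ref{lem:barrier}(ii) with $\Delta=6H$, because $\ell\le1$. On $Q_{\ell/2}$ we have $s\ge2H$ and $t'\ge3/4$, so the corresponding barrier is at least some constant $c_4\in(0,1)$ there. Consequently,
\[
 S(\ell/2)\le(1-c_4)S(\ell)+K_2\ell^2 .
\]
Choose $\nu\in(0,1/2]$ with $2^{-\nu}>1-c_4$. Then choose $K_3$ with $K_3\ell_0^\nu\ge M$ and $(1-c_4)K_3+K_2\le2^{-\nu}K_3$. Induction gives $S(\ell)\le K_3\ell^\nu$ for all $\ell=2^{-j}\ell_0\ge\eps$. By monotonicity,
\begin{equation}\label{eq:decay}
 S(\ell)\le2K_3\ell^\nu\qquad\text{for }0<\ell\le\ell_0,\ \ell\ge\eps .
\end{equation}
By reflection, the corresponding bound holds for $\hat f_0$ at the upper end of the deadband.

\emph{Step 6: The gradients.} Choose $U_0\ge1$ such that $U_0^{-1/2}\le\min\{\ell_0/2,d/4\}$. By \eqref{eq:upper}, the function $\varphi(\xi,t)=f_1(\ux(t)+\xi,t)$ satisfies, for $0<\xi<\delta$ and $t\ge t_0/2$,
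\[
 |\partial_t\varphi-a\partial_{\xi\xi}\varphi|\le(B+2)U|\partial_\xi\varphi|+K,\qquad\varphi(0,t)=0 .
\]
Apply Lemma~\ref{lem:grad} with $\ell=1/U$ at the point $(0,t_1)$. By \eqref{eq:fine}, the rectangle $[0,1/U]\times[t_1-U^{-2},t_1]$ corresponds to a subset of $Q_{\eps+1/U}$, and $\eps+1/U\le\ell_0$. Hence \eqref{eq:decay} gives
\begin{equation}\label{eq:J}
 J_1(t_1)\le K\big(U\,S(\eps+1/U)+1/U\big)\le KU(\eps+1/U)^\nu .
\end{equation}
The same bound holds for $J_0(t_1)$.

It remains to estimate $\partial_x\rho$ at the ends of the deadband. Using only $\varphi\le M$, Lemma~\ref{lem:grad} with $\ell=1/U$ gives $|\partial_xf_1|\le KU$ on the lower half of the deadband for $t\in[3t_0/4,T]$. Likewise $|\partial_xf_0|\le KU$ on the upper half. Use the first form of \eqref{eq:twoways} below the midpoint of the deadband and the second form above it. Within distance $d/2$ of the deadband and for $t\ge3t_0/4$, this gives
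\[
 |\partial_t\hat\rho-a\partial_{XX}\hat\rho|\le B|\partial_X\hat\rho|+KU\quad\text{a.e.}
\]
Apply Lemma~\ref{lem:grad} with $\ell=U^{-1/2}$ at $(\zeta_1,t_1)$ and at $(\zeta_1+\delta,t_1)$. Both rectangles lie in the region just described, by \eqref{eq:coarse} and the choice of $U_0$. Since $\nu\le1/2$ and $U\ge1$,
\begin{equation}\label{eq:rhox}
 |\partial_x\rho(\ux,t_1)|+|\partial_x\rho(\ox,t_1)|\le K\sqrt U\le KU(\eps+1/U)^\nu .
\end{equation}
The other terms of $\Gamma$ are bounded by $L_g+2BM$, and $U(\eps+1/U)^\nu\ge1$. Together with \eqref{eq:J} and \eqref{eq:rhox}, this proves the theorem. \done

\end{document}
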